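# Detectability and the extended Kalman filter in a nonuniform framework: typical trajectories and analytic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local convergence of the extended Kalman filter, with an exact model and noise-free measurements, along bounded trajectories that need not be uniformly observable or detectable. For a $C^2$ system and a compactly supported ergodic measure, the standard filter converges locally and exponentially along almost every trajectory if and only if the top Lyapunov exponent on the unobservable subspaces is negative. For a real analytic system, the rank condition at the initial point alone implies nonuniform complete observability along a bounded trajectory, and a filter with sufficiently strong forgetting converges locally. Finally, we drop the rank condition. Consider an analytic trajectory of maximal observability rank whose nearby indistinguishable trajectories stay in a compact set. With increasing forgetting and a vanishing regularization, both independent of the system, the filter converges locally to a trajectory that has the measured output. Along such trajectories it recovers the state if and only if the system is locally detectable.

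## 1. Introduction

This article is about estimating the state of a nonlinear system

$$\dot w=g(w),\qquad \dot x=f(w,x),\qquad y=h(w,x).\tag{1.1}$$

Here $x\in\mathbb R^n$ is unknown, $y\in\mathbb R^m$ is measured, and $w\in\mathbb R^{n_0}$ is a known signal. The signal $w$ models inputs and time-varying coefficients, and may be absent. The maps $g,f,h$ are globally defined and at least $C^2$. We write $A=D_xf$ and $C=D_xh$.

The estimator is the extended Kalman filter

$$\begin{aligned}\dot{\hat x}&=f(w,\hat x)+P\hat C^T\big(y-h(w,\hat x)\big),\\ \dot P&=\lambda(t)P+\hat AP+P\hat A^T+Q-P\big(\hat C^T\hat C+\varepsilon(t)I\big)P,\end{aligned}\tag{1.2}$$

where $\hat A=A(w,\hat x)$, $\hat C=C(w,\hat x)$, $Q\ge0$ and $P(0)=P_0>0$. The continuous functions $\lambda,\varepsilon\ge0$ are a forgetting rate and a regularization. The **standard filter** is the case $\lambda=\varepsilon=0$, $Q>0$. A constant measurement covariance $R$ is absorbed by replacing $h$ with $R^{-1/2}h$.

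We use the Euclidean norm $|\cdot|$, the induced norm $\|\cdot\|$ and the usual order on symmetric matrices. We put $p=(w,x)$ and denote the local flow of (1.1) by $\varphi_t$. The fundamental matrix of $\dot\xi=A(\varphi_tp)\xi$ with initial value $I$ is $\Phi(t,p)$.

### 1.1. Observability

The linearization along the orbit of $p$ has the Gramian

$$M(T,p)=\int_0^T\Phi(s,p)^TC(\varphi_sp)^TC(\varphi_sp)\Phi(s,p)\,ds$$

and the unobservable subspace $\mathcal N(p)=\bigcap_{T>0}\ker M(T,p)$, where $T$ ranges over the interval of existence. Uniform complete observability asks for a positive lower bound on $M(T,\varphi_tp)$ that does not depend on $t$. It fails whenever a bounded orbit accumulates at a point with $\mathcal N\neq0$. This happens when excitation dies out, and also when an attractor contains an unobservable equilibrium.

Huerta and Monzón [10], building on [12], introduced nonuniform complete observability, in which the Gramian may degenerate exponentially in $t$. They related it to nonuniform exponential detectability through a shifted Riccati equation; see also [9, 11]. Their shift plays the role of $\lambda$ in (1.2). They propose nonlinear perturbations as a subject for further work.

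### 1.2. Detectability and the filter

The classical convergence theorems for (1.2) are uniform. Baras, Bensoussan and James [3] assume uniform detectability, and Krener [14] treats uniformly observable systems. The analyses in [4, 18, 19] pass through uniform upper and lower bounds on $P$. Uniform detectability is also the setting of [20].

Two earlier nonuniform results are close to ours. Bougerol [5, 6] studied Riccati equations and almost sure stabilizability for linear discrete-time systems with stationary coefficients. Frank and Zhuk [7] used Lyapunov exponents to design a different nonlinear observer, which needs at least as many outputs as there are nonnegative exponents.

The difficulty with (1.2) is that $P$ is computed along the estimated trajectory. Without uniformity, $P$ can be unbounded, and it multiplies the linearization errors.

### 1.3. Novelty of this work

All convergence results below are local and assume exact measurements.

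- **Nonuniform observability is automatic for analytic systems** (Theorem 1). Along a bounded trajectory it is equivalent to the rank condition at one point.
- **Typical trajectories** (Theorem 2). For a compactly supported ergodic measure of a $C^2$ system, the standard filter converges exponentially along almost every trajectory exactly when the unobservable Lyapunov exponents are negative. Sufficiency holds along every bounded trajectory whose time averages converge to the measure. One observable point in its support is enough.
- **Individual trajectories** (Theorem 3 and Corollary 2). For analytic systems, a single tuning of (1.2) converges to a trajectory with the measured output. We assume that the observability rank is maximal at the initial state, which is a generic condition, and that nearby indistinguishable trajectories stay in a compact set. The rank may be less than $n$, and it may drop on the limit set. Under these assumptions the filter recovers the state whenever any consistent observer does.

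Several tools are borrowed. Exponential forgetting goes back at least to [1], and was applied to the extended filter in [18]. The regularization is a vanishing version of stabilized least squares [13]. Convergence to a manifold of solutions is modelled on the Levenberg–Marquardt method under an error bound [22]. We also use a determinant estimate from recursive regression [15] and the idea of Pliss's lemma [17].

### 1.4. Structure of the article

Section 2 contains definitions and identities for the filter. Section 3 treats observability of analytic systems, and Section 4 gives examples. Section 5 studies the standard filter along typical trajectories. Section 6 proves the main result and gives two counterexamples.

## 2. Basic notions and preliminaries

### 2.1. Nonuniform notions

Let $J$ be $[0,\infty)$ or $\mathbb R$, and suppose that $\{\varphi_tp:t\in J\}$ is bounded.

**Definition 1.** The linearization along this orbit is *completely observable* (CO) if $\mathcal N(\varphi_tp)=0$ for all $t\in J$. It is *nonuniformly completely observable* (NUCO) *with a fixed window* if there are $\sigma,c>0$ and $\nu\ge0$ such that

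$$M(\sigma,\varphi_tp)\ge ce^{-\nu|t|}I\qquad(t\in J).\tag{2.1}$$

It is *uniformly completely observable* (UCO) if one can take $\nu=0$.

**Remark 1.** Since $A$ and $C$ are bounded along the orbit, (2.1) implies all the Gramian inequalities in the definition of [10]. That definition also lets the minimal window grow arbitrarily with $t$. Every CO system then satisfies it: choose windows longer than $|t|$, so that each length is tested only on a bounded set of times. We therefore use the fixed-window version.

**Definition 2.** The filter *converges exponentially along* $p_0=(w_0,x_0)$ if there are $\delta,c,\beta>0$ such that, whenever $|\hat x(0)-x_0|\le\delta$, it is defined on $[0,\infty)$ and

$$|\hat x(t)-x(t)|\le ce^{-\beta t}|\hat x(0)-x_0|\qquad(t\ge0).$$

### 2.2. The information matrix

Given a compact set $K\subset\mathbb R^{n_0+n}$, let $K_1$ be its closed $1$-neighbourhood. Let $a\ge1$ bound the first and second derivatives of the map $(g,f,h)$ on $K_1$. Let $q\ge0$ be the smallest eigenvalue of $Q$. The matrix $S=P^{-1}$ satisfies

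$$\dot S=-\lambda S-\hat A^TS-S\hat A-SQS+\hat C^T\hat C+\varepsilon I.\tag{2.2}$$

Testing the equations for $P$ and $S$ on top eigenvectors shows that, while $(w,\hat x)\in K_1$,

$$\tfrac{d}{dt}\|P\|\le(\lambda+2a)\|P\|+\|Q\|,\qquad \tfrac{d}{dt}\|S\|\le(2a-\lambda)\|S\|-q\|S\|^2+a^2+\varepsilon\tag{2.3}$$

almost everywhere. In particular, the filter can be continued as long as $(w,\hat x)$ stays in $K_1$.

**Lemma 1.** *Let $(w,\tilde x)$ be any solution of (1.1) in $K$ that produces the measured output. Put $e=\hat x-\tilde x$. While $|e|\le1$,*

$$\tfrac d{dt}(Se)=-(\lambda I+\hat A^T+SQ)Se+\varepsilon e+\omega,\tag{2.4}$$

$$\tfrac d{dt}(e^TSe)=-\lambda e^TSe-|\hat Ce|^2-e^TSQSe+\varepsilon|e|^2+2e^T\omega,\tag{2.5}$$

*where $|\omega|\le a(\|S\|+a)|e|^2$.*

*Proof.* Taylor's formula gives $\dot e=(\hat A-P\hat C^T\hat C)e+r_1+P\hat C^Tr_2$ with $|r_1|,|r_2|\le a|e|^2$. Combine this with (2.2), and put $\omega=Sr_1+\hat C^Tr_2$. ∎

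## 3. Observability framework

In this section $g,f,h$ are real analytic. Let $h_j(p)=\frac{d^j}{dt^j}h(\varphi_tp)|_{t=0}$ be the Lie derivatives of $h$. The function $t\mapsto C(\varphi_tp)\Phi(t,p)$ is analytic, and its derivatives at $0$ are the matrices $D_xh_j(p)$. Hence, for every $T>0$ and every $t$ in the interval of existence,

$$\ker M(T,p)=\mathcal N(p)=\bigcap_{j\ge0}\ker D_xh_j(p),\qquad \mathcal N(\varphi_tp)=\Phi(t,p)\mathcal N(p).\tag{3.1}$$

The *observability rank* $\rho(p)=n-\dim\mathcal N(p)$ is therefore constant along orbits. The equality $\rho(p)=n$ is the rank condition of Hermann and Krener [8]. The sets $Z_r=\{\rho<r\}$ are closed and invariant in both time directions. Put

$$\Delta_r(p)=\min\{1,\operatorname{dist}(p,Z_r)\},$$

with $\Delta_r=1$ if $Z_r$ is empty. Write $s_r(M)$ for the $r$-th largest eigenvalue of $M$.

We use the Łojasiewicz inequality [16] in the following form. If $F$ is real analytic on an open set containing a compact set $K$, then there are $c>0$ and $k\ge1$ such that $|F(p)|\ge c\min\{1,\operatorname{dist}(p,F^{-1}(0))\}^k$ on $K$.

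**Lemma 2.** *For every compact set $K$ there are $\sigma,c_K>0$ and $k\ge1$ such that, with $\nu=ak$,*

$$s_r\big(M(\sigma,\varphi_tp)\big)\ge c_K\,\Delta_r(p)^k e^{-\nu|t|}\qquad(1\le r\le n)\tag{3.2}$$

*whenever the orbit segment from $p$ to $\varphi_tp$ lies in $K$.*

*Proof.* Choose $\sigma$ so that all solutions starting in a neighbourhood of $K$ exist on $[0,\sigma]$. On this neighbourhood, let $F_r$ be the $r$-th elementary symmetric function of the eigenvalues of $M(\sigma,\cdot)$. It is analytic, and it vanishes exactly at the points of $Z_r$. Moreover, $F_r\le\binom nr\|M\|^{r-1}s_r(M)$. The Łojasiewicz inequality thus gives $s_r(M(\sigma,\cdot))\ge c_K\Delta_r^k$ on $K$, with constants common to all $r$.

It remains to prove that $\Delta_r(\varphi_tp)\ge e^{-a|t|}\Delta_r(p)$. Otherwise some $p'\in Z_r$ satisfies $|p'-\varphi_tp|<e^{-a|t|}\Delta_r(p)$. Follow both points for time $-t$. By Gronwall's inequality the solution through $p'$ remains in $K_1$, and $|\varphi_{-t}p'-p|<\Delta_r(p)$. This is impossible because $\varphi_{-t}p'\in Z_r$. ∎

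**Theorem 1.** *Let (1.1) be analytic and let $\{\varphi_tp:t\in J\}$ be bounded. The following are equivalent:*

1. *$\rho(p)=n$;*
2. *the linearization is CO;*
3. *the linearization is NUCO with a fixed window.*

*The linearization is UCO if and only if the closure of this orbit does not meet $Z_n$.*

*Proof.* Let $K$ be the closure of the orbit. Statements 1 and 2 are equivalent by (3.1). Statement 1 implies 3 by Lemma 2, and 3 clearly implies 2. For each $T>0$, the matrix $M(T,\cdot)$ is continuous on $K$ and is positive definite exactly off $Z_n$. This proves the last assertion. ∎

The exponential weight in (2.1) thus reflects a general fact: a bounded orbit can approach an invariant set at most exponentially fast.

## 4. Examples

### 4.1. Example 1

Consider the Lorenz system, observed through its third coordinate:

$$\dot x_1=10(x_2-x_1),\quad \dot x_2=28x_1-x_2-x_1x_3,\quad \dot x_3=x_1x_2-\tfrac83x_3,\quad y=x_3.\tag{4.1}$$

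All its forward orbits are bounded. We claim that $Z_3$ is the $x_3$-axis.

Put $\zeta=28-x_3$. The differentials of $h_0,h_1,h_2$ span the same space as those of $x_3$, $x_1x_2$ and $10x_2^2+\zeta x_1^2$. They are dependent exactly where $F=10x_2^2-\zeta x_1^2$ vanishes. Direct calculation gives

$$\dot F=-2F+(18\zeta-\dot\zeta)x_1^2.$$

Along an orbit in $Z_3$ we have $F\equiv0$. By analyticity, either $x_1\equiv0$ or $\dot\zeta\equiv18\zeta$. In the first case $x_2\equiv0$. In the second case boundedness forces $\zeta\equiv0$, hence $x_2\equiv0$ and $\dot x_3=-\frac83\cdot28$, a contradiction. Conversely, $\rho=1$ on the axis. This proves the claim.

Every orbit off the axis is therefore NUCO. Those that accumulate at the origin are not UCO. In fact, the unstable eigenvector at the origin is unobservable.

### 4.2. Example 2

Consider the overparametrized identification problem

$$\dot x_1=-x_2x_3x_1,\qquad\dot x_2=\dot x_3=0,\qquad y=x_1,$$

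with $x_1(0)\ne0$ and $x_2x_3>0$. Here $h_j=(-x_2x_3)^jx_1$. The rank is $2$ along the orbit, and this is its largest value anywhere. The output determines only $x_1$ and the product $x_2x_3$. The orbit converges to a point of rank $1$, so even the identifiable part is not uniformly observable.

## 5. Detectability along typical trajectories

In this section $g,f,h$ are only $C^2$. For a point with bounded forward orbit, define

$$\chi(p)=\limsup_{t\to\infty}\frac1t\log\big\|\Phi(t,p)|_{\mathcal N(p)}\big\|,$$

with $\chi(p)=-\infty$ if $\mathcal N(p)=0$. We say that $p_0$ is *generic for* a probability measure $\mu$ if its forward orbit is bounded and $\frac1t\int_0^t\delta_{\varphi_sp_0}\,ds\to\mu$ weakly.

**Theorem 2.** *Consider the standard filter.*

*(a) If $p_0$ is generic for $\mu$ and $\int\chi\,d\mu\in[-\infty,0)$, then the filter converges exponentially along $p_0$, for every $Q>0$ and $P_0>0$.*

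*(b) Let $\mu$ be an ergodic invariant probability measure with compact support. Then $\chi$ equals a constant $\chi_\mu$ almost everywhere. If $\chi_\mu<0$, then for $\mu$-almost every $p_0$ the filter converges exponentially for all $Q,P_0>0$. If $\chi_\mu\ge0$, then for $\mu$-almost every $p_0$ it converges exponentially for no choice of $Q,P_0>0$.*

*Proof.* For (a), let $K$ be the closure of the forward orbit of $p_0$. It is compact and forward invariant, and it carries $\mu$. Put $e=\hat x-x$. No constant below depends on $\hat x(0)$ or on the time $\tau$.

*Step 1: choice of a window.* For $T>0$ and $0<\alpha\le1$, define on $K$

$$B_{T,\alpha}(p)=\Phi(T,p)\,\alpha\big(\alpha I+M(T,p)\big)^{-1},\qquad n_T(p)=\big\|\Phi(T,p)|_{\ker M(T,p)}\big\|.$$

The function $B_{T,\alpha}$ is continuous, $\|B_{T,\alpha}\|\le e^{aT}$, and $\|B_{T,\alpha}\|\to n_T$ pointwise as $\alpha\to0$.

For each $p$ we have $\ker M(T,p)=\mathcal N(p)$ when $T$ is large. Hence $\chi=\limsup T^{-1}\log n_T$, where $T$ may be restricted to the integers. In particular, $\chi$ is measurable and at most $a$.

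Fatou's lemma for functions bounded above gives a $T$ with $\int\log n_T\,d\mu<0$. A second application gives an $\alpha$ such that, with $B=B_{T,\alpha}$, the continuous function

$$u(p)=\log\big(\|B(p)\|+\alpha\big)$$

satisfies $\int u\,d\mu<0$. Fix these values of $T$ and $\alpha$.

*Step 2: comparison on one window.* For $p\in K$ and $0\le s\le T$, set

$$L_p(s)=\Phi(s,p)\big(\alpha I+M(s,p)\big)^{-1}\Phi(s,p)^TC(\varphi_sp)^T.$$

These gains are uniformly bounded. Differentiation shows that $\Phi(s,p)\alpha(\alpha I+M(s,p))^{-1}$ is the fundamental matrix of $A-L_pC$. Its value at $s=T$ is $B(p)$.

By Gronwall's inequality there is $\eta\in(0,1)$ with the following property. If $|e|\le\eta$ on $[t,t+T]$ and $L(t+s)=L_{\varphi_tp_0}(s)$, then the transition matrix of $\hat A-L\hat C$ over this interval has norm at most $\|B(\varphi_tp_0)\|+\alpha/2$.

Suppose from now on that $|e|\le\eta$ on $[0,\tau]$. Completing the square in (1.2) gives

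$$\dot P\le(\hat A-L\hat C)P+P(\hat A-L\hat C)^T+Q+LL^T.$$

Thus, for $t+T\le\tau$,

$$1+\|P(t+T)\|\le\big(\|B(\varphi_tp_0)\|+\alpha/2\big)^2\big(1+\|P(t)\|\big)+c_1.$$

Put $\ell=\log(1+\|P\|)$. It follows that, for some constant $\ell_1$,

$$\ell(t)\ge\ell_1\quad\Longrightarrow\quad\ell(t+T)-\ell(t)\le2u(\varphi_tp_0).\tag{5.1}$$

By (2.3), we also have

$$\ell(t)\le\ell(s)+c_2(t-s)\qquad(s\le t\le\tau).\tag{5.2}$$

*Step 3: an envelope for $P$.* Define the following Lipschitz functions, which depend only on the true orbit:

$$U(t)=\frac2T\int_0^tu(\varphi_sp_0)\,ds,\qquad U_*(t)=\min_{0\le s\le t}U(s),\qquad D=U-U_*.$$

Let $Y(t)=T^{-1}\int_t^{t+T}\ell(s)\,ds$ for $0\le t\le\tau-T$, and put $\ell_2=\max\{\ell_1,\ell(0)\}+c_2T$. By (5.2),

$$Y(t)\le\ell(t)+c_2T,\qquad \ell(t+T)\le Y(t)+c_2T.$$

Hence $Y(0)\le\ell_2$. Moreover, (5.1) gives $\dot Y\le\dot U$ whenever $Y>\ell_2$. Integrating from the last time at which $Y\le\ell_2$, we obtain $Y(t)\le\ell_2+D(t)$. Since $D$ is Lipschitz, and (5.2) controls $\ell$ on $[0,T]$, we conclude that

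$$\|P(t)\|\le c_3e^{D(t)}\qquad(0\le t\le\tau).\tag{5.3}$$

Because $p_0$ is generic, $U(t)/t$ has a negative limit, and $U_*(t)/t$ has the same limit. Therefore $D(t)=o(t)$. The Lipschitz function $U_*$ is locally constant where $D>0$. Its linear decrease forces $\{D=0\}$ to have positive lower density. So there is $\gamma>0$ with

$$\int_0^te^{-D(s)}\,ds\ge\gamma t-c_4\qquad(t\ge0).\tag{5.4}$$

*Step 4: the error.* Since $q>0$, (2.3) bounds $\|S\|$ by a constant on $[0,\tau]$. Put $V=e^TSe$. We have $|e|^2\le\|P\|V$ and $e^TSQSe\ge qV/\|P\|$. Thus (2.5) and (5.3) give

$$\dot V\le\Big(-\frac q{c_3}e^{-D}+c_5e^{D}|e|\Big)V.$$

Set $\beta=q\gamma/(4c_3)$, and suppose that $|e(t)|\le\eta e^{-\beta t}$ on $[0,\tau]$. The integral $\int_0^\infty e^{D(t)-\beta t}dt$ is finite, so (5.4) yields $V(t)\le c_6|e(0)|^2e^{-4\beta t}$. Using (5.3) and $D(t)=o(t)$ once more, we get

$$|e(t)|\le c_7|e(0)|e^{-\beta t}\qquad(0\le t\le\tau),$$

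with $c_7\ge1$. If $|e(0)|\le\eta/(2c_7)$, this strictly improves the assumed bound. The bound therefore holds for all $t\ge0$, which proves (a).

*Step 5: proof of (b).* For $s\ge0$ we have $\Phi(s,p)\mathcal N(p)\subset\mathcal N(\varphi_sp)$, and hence $\chi\circ\varphi_s\ge\chi$. Invariance of $\mu$, applied to $\arctan\chi$, gives equality almost everywhere. Ergodicity makes $\chi$ almost everywhere constant. By Birkhoff's theorem almost every point is generic, so (a) applies if $\chi_\mu<0$.

Conversely, suppose that the filter converges exponentially along $p_0$ with rate $\beta$. Differentiate $\hat x(t)$ with respect to $\hat x(0)$ at $x_0$. The innovation vanishes along this solution, so the derivative solves $\dot\xi=(A-PC^TC)\xi$. If $\xi(0)\in\mathcal N(p_0)$, the solution is $\Phi(t,p_0)\xi(0)$. Hence $\|\Phi(t,p_0)|_{\mathcal N(p_0)}\|\le ce^{-\beta t}$, and $\chi(p_0)<0$. ∎

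**Corollary 1.** *If $p_0$ is generic for $\mu$ and $\mathcal N(p)=0$ at one point $p\in\operatorname{supp}\mu$, then the standard filter converges exponentially along $p_0$.*

*Proof.* For some $T$, the matrix $M(T,\cdot)$ is positive definite near $p$. So $\chi=-\infty$ on a set of positive measure. Since $\chi\le a$, we have $\int\chi\,d\mu=-\infty$. ∎

**Remark 2.** The only invariant probability measure of (4.1) on the $x_3$-axis is $\delta_0$. The standard filter for (4.1) therefore converges exponentially along every trajectory that is generic for a measure $\mu\ne\delta_0$. By [2, 21], Lebesgue almost every point near the Lorenz attractor is generic for a measure whose support is the attractor, which contains the origin.

Along these trajectories $P$ is unbounded. Indeed, let $v$ be the unit unstable eigenvector at the origin, with eigenvalue $\kappa>0$. Since $Cv=0$, equation (2.2) gives

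$$\tfrac d{dt}v^TSv\le-2\kappa\,v^TSv+2\|S\|\,\|\hat A-A(0)\|.$$

The matrix $S$ is bounded, and the estimate spends arbitrarily long intervals arbitrarily near the origin. Hence $\liminf v^TSv=0$. Convergence theorems that assume a bounded $P$ do not apply to this example.

## 6. Observability, detectability and convergence: main result

We return to analytic systems and make no assumption on time averages.

Fix $p_0=(w_0,x_0)$, and let $x(t,z)$ be the solution with initial point $(w_0,z)$. Call $p_0$ **regular** if

$$r:=\rho(w_0,x_0)=\max_z\rho(w_0,z).$$

For each $w_0$, the nonregular states lie in the zero set of a nonzero analytic minor. They form a closed set of Lebesgue measure zero.

Let $\mathcal I$ be the set of states $z$ that produce the same output as $x_0$ for small $t\ge0$. By analyticity, the outputs then agree as long as both solutions exist. Given a compact set $K$, we assume:

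**(B)** For all $z\in\mathcal I$ near $x_0$, the solution $(w(t),x(t,z))$ remains in $K$ for all $t\ge0$.

If $r=n$, then $x_0$ is isolated in $\mathcal I$ by Lemma 3 below, so (B) only concerns the true orbit. Condition (B) also holds whenever $p_0$ is an interior point of a forward invariant set $K$.

We take $\lambda$ continuous, nonnegative and nondecreasing, and we assume that

$$\lambda(t)=o(t),\qquad\Lambda(t)=\int_0^t\lambda(s)\,ds,\qquad\varepsilon(t)=\varepsilon_0e^{-\Lambda(t)/4}.\tag{6.1}$$

With $\nu$ and $k$ as in Lemma 2, put

$$b=\max\{\nu,\ (a+1)^2,\ a+\|Q\|\}.$$

**Theorem 3.** *Let (1.1) be analytic, and let $p_0$ be regular and satisfy (B). Let $Q\ge0$ and $P_0>0$. Assume (6.1) and*

$$80b<\lim_{t\to\infty}\lambda(t)\le\infty.$$

*Let $\varepsilon_0>0$; if $r=n$, the value $\varepsilon_0=0$ is also allowed.*

*(a) There are $\delta,c>0$ with the following property. If $|\hat x(0)-x_0|\le\delta$, then the filter is defined on $[0,\infty)$, and there is $z\in\mathcal I$ such that $|z-x_0|\le c|\hat x(0)-x_0|$ and*

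$$|\hat x(t)-x(t,z)|\le c\,|\hat x(0)-x_0|\,e^{-\Lambda(t)/2}\qquad(t\ge0).\tag{6.2}$$

*(b) If $r=n$ and $\varepsilon_0=0$, one can take*

$$z=x_0,\qquad\delta=c_0^{-1}\Delta_n(p_0)^{2k},\qquad c=c_0\Delta_n(p_0)^{-k},$$

*where $c_0$ depends on the system, $K$ and the tuning, but not on $p_0$.*

A sufficiently large constant $\lambda$ is admissible. The choice $\lambda(t)=\sqrt t$, $\varepsilon_0=1$ is admissible for every analytic system and every $K$.

An *observer* is any rule that assigns a curve in $\mathbb R^n$ to an initial guess and the signals $(w,y)$. It is *consistent* if it returns the true trajectory whenever the initial guess is exact.

**Corollary 2.** *Under the assumptions of Theorem 3, the following are equivalent:*

1. *The system is locally detectable at $p_0$: for all $z\in\mathcal I$ near $x_0$, we have $x(t,z)-x(t,x_0)\to0$.*
2. *The filter (1.2) satisfies $\hat x(t)-x(t,x_0)\to0$ for all initial guesses near $x_0$.*
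3. *Some consistent observer has the property in statement 2.*

### 6.1. Auxiliary results

**Lemma 3.** *Near $x_0$, the set $\mathcal I$ is an analytic manifold of dimension $n-r$, and its tangent space at $z$ is $\mathcal N(w_0,z)$.*

*Proof.* Choose $r$ scalar components of the functions $h_j(w_0,\cdot)$ whose differentials are independent at $x_0$. Complete them to coordinates on a box around $x_0$. Since the rank never exceeds $r$, every component of every $h_j(w_0,\cdot)$ depends only on these $r$ coordinates in the box.

Two initial states give the same output exactly when all the $h_j$ agree at them. Thus $\mathcal I$ meets the box in a coordinate slice. By (3.1), the tangent space of this slice is $\mathcal N(w_0,z)$. ∎

Fix a small compact disc $\mathcal L\subset\mathcal I$ with $x_0$ in its relative interior. We choose it so that $\rho(w_0,\cdot)=r$ on $\mathcal L$ and all solutions starting in $\mathcal L$ stay in $K$. If $r=n$, then $\mathcal L=\{x_0\}$.

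Put $\theta=1/80$ and $G(t)=e^{-\Lambda(t)}$. From now on, $c\ge1$ denotes a constant that may change from line to line. It never depends on $\hat x(0)$ or on the numbers $\eta,\tau$ introduced below.

For large $t$ we have $\lambda(t)\ge b/\theta$, and also $\lambda(t)=o(t)$. Hence, for $0\le s\le t$ and each fixed $\gamma>0$,

$$\begin{gathered}e^{b(t-s)}\le c\Big(\frac{G(s)}{G(t)}\Big)^{\theta},\qquad e^{\sigma\lambda(t)}\le cG(t)^{-\theta},\\ \int_s^\infty G^\gamma\le cG(s)^\gamma,\qquad\int_0^tG^{-\gamma}\le cG(t)^{-\gamma}.\end{gathered}\tag{6.3}$$

Define

$$d(t)=\min_{z\in\mathcal L}|\hat x(t)-x(t,z)|.$$

This function is continuous. For each $t$ choose a minimizer $z_t$, and put

$$e_t(s)=\hat x(s)-x(s,z_t)\qquad(0\le s\le t).$$

Thus the whole past of the filter is compared with the trajectory that is closest at the present time. No regularity of $t\mapsto z_t$ is needed.

In the next three lemmas we assume, for some $0<\eta\le1$ and $\tau>0$, that

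$$|\hat x(0)-x_0|\le\eta,\qquad d(t)\le\eta G(t)^{3/4}\quad(0\le t\le\tau).\tag{6.4}$$

In particular, $(w,\hat x)\in K_1$ on $[0,\tau]$. Let $\hat\Phi(s,t)$ be the transition matrix of $\hat A$, and set

$$\hat M(t)=\int_{t-\sigma}^t\hat\Phi(s,t)^T\hat C(s)^T\hat C(s)\hat\Phi(s,t)\,ds\qquad(t\ge\sigma).$$

**Lemma 4.** *On $[0,\tau]$ we have $\|S(t)\|\le1+ce^{-t}$ and*

$$S(t)\ge c^{-1}I\quad(t\le\sigma),\qquad S(t)\ge c^{-1}G(t)^\theta\big(\hat M(t)+\varepsilon(t)I\big)\quad(t\ge\sigma).\tag{6.5}$$

*Moreover,*

$$\int_0^\tau G^{2\theta}\operatorname{tr}(\hat CP\hat C^T)\,dt\le c.\tag{6.6}$$

*Proof.* After a fixed time, $\lambda-2a\ge a^2+1$ and $\varepsilon\le1$. The upper bound on $S$ then follows from (2.3).

Consequently $SQS\le cS$, and (2.2) gives

$$\dot S\ge-(\lambda+c)S-\hat A^TS-S\hat A+\hat C^T\hat C+\varepsilon I.$$

Apply variation of constants. For $t\le\sigma$, keep only the initial term. For $t\ge\sigma$, keep only the integral over $[t-\sigma,t]$. Since $\lambda$ is nondecreasing and $\varepsilon$ is nonincreasing, (6.3) gives (6.5).

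Finally,

$$\tfrac d{dt}\log\det S=-n\lambda-2\operatorname{tr}\hat A-\operatorname{tr}(QS)+\operatorname{tr}(\hat CP\hat C^T)+\varepsilon\operatorname{tr}P.$$

Since $S$ is bounded above and $t\le c(1+\Lambda(t))$, we obtain

$$\int_0^t\operatorname{tr}(\hat CP\hat C^T)\,ds\le c\big(1+\Lambda(t)\big).$$

Integration by parts against $G^{2\theta}=e^{-2\theta\Lambda}$ proves (6.6). ∎

**Lemma 5.** *There is $\eta_0>0$ such that, if $\eta\le\eta_0$, then for $0\le s\le t\le\tau$*

$$|e_t(s)|\le c\eta\,G(s)^{5/8-3\theta}\le1,\tag{6.7}$$

*and $e_t(t)$ is orthogonal to $\mathcal N(\varphi_t(w_0,z_t))$.*

*Proof.* If $r=n$, then $|e_t(s)|=d(s)$ and $\mathcal N=0$, so there is nothing to prove.

Let $r<n$, so that $\varepsilon_0>0$. By (6.5), $\|P\|\le cG^{-1/4-\theta}$. Put

$$v=P\hat C^T\big(y-h(w,\hat x)\big),\qquad j=\big(\operatorname{tr}\hat CP\hat C^T\big)^{1/2}.$$

We have $\|P\hat C^T\|\le\|P\|^{1/2}j$. Since $x(\cdot,z_t)$ produces the measured output, $|y-h(w,\hat x)|\le ad$. Hence

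$$|v|\le c\eta\,G^{5/8-\theta/2}j.$$

By (6.3), (6.6) and the Cauchy–Schwarz inequality,

$$\int_s^te^{a(u-s)}|v(u)|\,du\le c\eta\int_s^tG^{5/8-3\theta}\,(G^\theta j)\,du\le c\eta\,G(s)^{5/8-3\theta}.$$

Apply Gronwall's inequality backwards from time $t$. As long as $|e_t|\le1$,

$$|e_t(s)|\le e^{a(t-s)}d(t)+\int_s^te^{a(u-s)}|v(u)|\,du\le c\eta\,G(s)^{5/8-3\theta}.$$

If $c\eta_0<1$, this estimate extends down to $s=0$, proving (6.7).

In particular, $|z_t-x_0|\le|e_t(0)|+|\hat x(0)-x_0|\le c\eta$. After decreasing $\eta_0$, the minimizer $z_t$ is therefore a relative interior point of $\mathcal L$. The first-order condition for the minimum, together with Lemma 3 and (3.1), gives the orthogonality. ∎

**Lemma 6.** *After decreasing $\eta_0$ once more, there is a constant $c_*$ such that $\eta\le\eta_0$ implies*

$$d(t)\le c_*\eta\,G(t)^{13/16}\qquad(0\le t\le\tau).\tag{6.8}$$

*Proof.* Fix $t$ and write $e=e_t(t)$. We first prove that

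$$d(t)\le cG(t)^{-2\theta}|S(t)e|.\tag{6.9}$$

For $t\le\sigma$ this follows from (6.5). If $r=0$, then $e=0$ by Lemma 5. So assume $t\ge\sigma$ and $r\ge1$.

Put $p_s=\varphi_s(w_0,z_t)$ and $\Psi=\Phi(\sigma,p_{t-\sigma})$. The analogue of $\hat M(t)$ along this exact trajectory is

$$M^\sharp=\Psi^{-T}M(\sigma,p_{t-\sigma})\Psi^{-1}.$$

It has rank $r$ and kernel $\mathcal N(p_t)$. The function $\Delta_r$ is bounded away from zero on $\{w_0\}\times\mathcal L$, and $\|\Psi\|\le e^{a\sigma}$. Thus Lemma 2 and (6.3) give $s_r(M^\sharp)\ge c^{-1}G(t)^\theta$. Since $e\perp\mathcal N(p_t)$,

$$e^TM^\sharp e\ge c^{-1}G(t)^\theta|e|^2.$$

On the other hand, $G(t-\sigma)\le e^{\sigma\lambda(t)}G(t)$. Gronwall's inequality on a window of length $\sigma$, followed by (6.7) and (6.3), gives

$$\|\hat M(t)-M^\sharp\|\le c\max_{t-\sigma\le s\le t}|e_t(s)|\le c\eta\,G(t)^{5/8-4\theta}.$$

For small $\eta_0$ it follows that $e^T\hat M(t)e\ge c^{-1}G(t)^\theta|e|^2$. By (6.5), $e^TS(t)e\ge c^{-1}G(t)^{2\theta}|e|^2$, and this implies (6.9).

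Now apply (2.4) on $[0,t]$ with $\tilde x=x(\cdot,z_t)$. By Lemma 4 and (6.3), the transition matrix of its homogeneous part from $s$ to $t$ has norm at most

$$c\,e^{-(\Lambda(t)-\Lambda(s))+(a+\|Q\|)(t-s)}\le c\big(G(t)/G(s)\big)^{1-\theta}.$$

By (6.7), the initial value has norm at most $c\eta$, and the forcing satisfies

$$|\varepsilon e_t+\omega|\le c\eta G^{7/8-3\theta}+c\eta^2G^{5/4-6\theta}\le c\eta G^{7/8-3\theta}.$$

Therefore

$$|S(t)e|\le c\eta\,G(t)^{1-\theta}\Big(1+\int_0^tG^{-1/8-2\theta}\Big)\le c\eta\,G(t)^{7/8-3\theta}.$$

Together with (6.9), this proves (6.8), because $7/8-5\theta=13/16$. ∎

### 6.2. Proof of the main result

*Proof of Theorem 3.* (a) Choose $T_0$ with $c_*G(T_0)^{1/16}\le1/2$. If $\hat x(0)=x_0$, the filter follows the true trajectory for all times. By smooth dependence on initial conditions, there is $c_1\ge1$ such that

$$|\hat x(t)-x(t,x_0)|\le c_1|\hat x(0)-x_0|\qquad(0\le t\le T_0)$$

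for all $\hat x(0)$ sufficiently near $x_0$. Suppose that $\hat x(0)\ne x_0$, and set

$$\eta=2c_1G(T_0)^{-3/4}|\hat x(0)-x_0|.$$

Take $\delta$ small enough that the preceding estimate applies and $\eta\le\eta_0$. Then $d\le\frac12\eta G^{3/4}$ on $[0,T_0]$.

If (6.4) holds up to a time $\tau\ge T_0$, Lemma 6 gives $d\le\frac12\eta G^{3/4}$ on $[T_0,\tau]$ as well. By continuity and (2.3), the filter is defined for all $t\ge0$, and (6.4) holds for every $\tau$.

Since $\mathcal L$ is compact, there are times $t_i\to\infty$ with $z_{t_i}\to z\in\mathcal L$. For fixed $s$, pass to the limit in (6.7):

$$|\hat x(s)-x(s,z)|\le c\eta\,G(s)^{5/8-3\theta}\le c\eta\,G(s)^{1/2}.$$

This is (6.2). Taking $s=0$ gives the bound on $|z-x_0|$.

(b) Here $e_t(s)=e(s):=\hat x(s)-x(s,x_0)$. Put $\Delta=\Delta_n(p_0)$. The constants in Lemma 4 do not depend on $p_0$.

In the proof of Lemma 6, the point $p_0$ enters only through the bound $s_n(M^\sharp)\ge c^{-1}\Delta^kG^\theta$. Thus, under (6.4) and $\eta\le\Delta^k/c$, that proof gives $|e|\le c\Delta^{-k}G^{-2\theta}|Se|$.

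Since $\varepsilon=0$, the forcing in (2.4) is at most $c\eta^2G^{3/2}$. Hence $|Se|\le c(|e(0)|+\eta^2)G^{1-\theta}$. We obtain a constant $c_2\ge1$, independent of $p_0$, such that (6.4) and $\eta\le\Delta^k/c_2$ imply

$$|e(t)|\le c_2\Delta^{-k}\big(|e(0)|+\eta^2\big)G(t)^{3/4}.$$

Let $0<|e(0)|\le\Delta^{2k}/(16c_2^2)$, and choose $\eta=4c_2\Delta^{-k}|e(0)|$. Then the right-hand side is at most $\frac12\eta G^{3/4}$. The continuity argument now proves (b), with $c_0=16c_2^2$. ∎

*Proof of Corollary 2.* Statement 1 implies 2 by Theorem 3, after decreasing $\delta$. Statement 2 implies 3 because the filter is consistent.

Assume 3, and let $z\in\mathcal I$ be near $x_0$. Give the observer the initial guess $z$. The measured output is also the output of $z$, so by consistency the observer returns $x(t,z)$. By assumption this curve is asymptotic to $x(t,x_0)$. This proves 1. ∎

**Remark 3.** In Example 1, part (b) applies to every trajectory off the $x_3$-axis, including those that converge to the undetectable origin. In Example 2, part (a) shows that both parameter estimates converge and that their product tends to the true value, although the output decays to zero.

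**Remark 4.** The proof of (b) uses analyticity only through the Gramian bound. It therefore also proves exponential convergence for a $C^2$ system along a bounded orbit satisfying (2.1), with $\varepsilon=0$ and a constant $\lambda>80b$. Here $b$ is formed with the exponent $\nu$ from (2.1).

### 6.3. Two counterexamples

For both examples, take $w(0)=1$ and

$$\dot w=-\kappa w,\qquad\dot x=0,\qquad y=\psi(w)x,$$

where $\kappa>0$ and $x$ is scalar. The error solves $\dot e=-P\psi(w)^2e$. From (1.2),

$$P(t)\le(P_0+Qt)e^{\Lambda(t)}.$$

A nonzero error cannot tend to zero if $\int_0^\infty P\psi(w)^2\,dt<\infty$.

*Forgetting is needed.* Let $\psi(w)=w$. The system is polynomial and NUCO with a fixed window. However, the integral is finite for every constant $\lambda<2\kappa$. Thus NUCO does not imply convergence of the standard filter, and the threshold for constant forgetting in Theorem 3 must depend on the system. This agrees with Theorem 2: the limit measure is carried by $w=0$, where $\chi=0$.

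*Analyticity is needed.* Let $\psi(w)=e^{-1/w^2}$, with $\psi(0)=0$. This system is $C^\infty$ and completely observable along the trajectory. But $\psi(w(t))=\exp(-e^{2\kappa t})$, so it is not NUCO with a fixed window. The integral is finite for every tuning (6.1). Hence Theorems 1 and 3 both fail for smooth systems.

## 7. Conclusions

Local convergence of the extended Kalman filter does not require uniform observability or a bounded Riccati solution. Along almost every trajectory of a compactly supported ergodic measure, exponential convergence of the standard filter is decided by the unobservable Lyapunov exponents. For analytic systems, nonuniform Gramian bounds hold automatically along bounded orbits. Along regular trajectories satisfying (B), they make local detectability necessary and sufficient for convergence of the filter with forgetting and regularization.

The gains may be unbounded, and we claim no robustness to persistent noise. We do not know whether the regularization can be removed when $r<n$, or whether Theorem 3 extends to nonregular initial states.
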